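# The Exact Worst-Case Expected Quantization Error of Graph Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a graph convolutional neural network (GNN) runs over a network of agents, every exchanged message is quantized. Ben Saad and Beferull-Lozano bounded the resulting expected output error by adding up the norms of all noise contributions. We determine the best possible bound. For every nonnegative shift operator and all depths, widths and stepsizes, the largest expected error over all bounded node-invariant or node-variant filters, inputs and nondecreasing Lipschitz activations is attained, at all nodes at once, by one explicit ReLU network. Non-monotone activations cost at most a factor 2, which is optimal. We give two-sided estimates of this worst case that match up to absolute constants on all vertex-transitive graphs, and a closed-form bound that also covers signed shift operators and edge-variant filters. With $N$ nodes and $L$ layers of unit gain, the earlier bound per node is of order $L$, whereas the true order on bounded-degree expanders is $\sqrt{L/N}+\log\log L$.**

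***Index Terms*—Graph neural networks; Graph filters; Dithered quantization; Directional convexity.**

## I. Introduction

A GNN built from finite impulse response (FIR) graph filters can be evaluated by exchanges between neighboring nodes. Quantizing these exchanges injects noise at every shift of every layer. Dithering makes the noise centered, but the activations turn it into a bias at the output. Ben Saad and Beferull-Lozano [1, Theorem 1] bounded this bias for three forms of graph filters. Their bound uses neither the independence of the errors nor any property of the graph beyond its size and spectral norm.

For linear graph filters, mean squared error analyses [2], bit allocation [3] and error feedback [4] are available. For GNNs over noisy channels, [5] gives a mean squared stability bound whose constant contains the square of the depth. For feedforward ReLU networks, [6] shows that stochastic rounding causes no bias when it changes the sign of no preactivation. We know of no earlier work that determines how large the bias can be in the setting of [1].

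In this paper, we identify the worst network exactly (Theorem 1), sharpen the bound of [1] under its own hypotheses (Theorem 2), and evaluate the worst case in terms of the graph (Theorem 3). Theorem 1 is the main result. Its proof uses directional convexity, a tool from the comparison theory of stochastic processes [7]. Theorem 2 rests on the square-root cancellation familiar from stochastic rounding [8]. The extremal network is a version, on a general graph and with correlated noise, of the serial harness above a wall, studied on $\mathbb Z^d$ by Ferrari, Fontes, Niederhauser and Vachkovskaia [9]. Theorem 3 builds on their comparison with the linear process and their one-step inequality [9, (3.3)], and borrows the doubly exponential scales of generic chaining [10].

Section II collects the background and Section III describes the quantized network. Section IV states the results, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

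*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The $i$th entry of $\mathbf v$ is $\mathbf v(i)$. We write $t^\pm=\max(\pm t,0)$. Absolute values, positive parts, maxima and inequalities act entrywise on vectors and matrices.

## II. Background

Let $\mathbf S\in\mathbb R^{N\times N}$ be a graph-shift operator, that is, a matrix supported on the diagonal and the edges of a graph.

**FIR graph filters.** The node-invariant, node-variant and edge-variant filters of order $K\ge1$ are, respectively,

$$\sum_{k=0}^K h_k\mathbf S^k,\qquad \sum_{k=0}^K\operatorname{diag}(\mathbf h_k)\mathbf S^k,\qquad \sum_{k=1}^K\boldsymbol\Psi_k\cdots\boldsymbol\Psi_1,$$

where each $\boldsymbol\Psi_k$ is supported on the diagonal and the edges. We call the first two forms *node filters*.

**Quantization.** As in [1], exchange $\kappa\in\{0,\dots,K-1\}$ uses subtractive dithering with stepsize $\Delta_\kappa>0$ and no overload. With a fresh dither for each message, every error is uniform on $[-\Delta_\kappa/2,\Delta_\kappa/2]$ conditionally on the past. All errors are therefore independent.

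**Graph convolutional neural networks.** A GNN with widths $F_0,\dots,F_L$, where $F_0=F_L=1$, maps $\mathbf x_0^1=\mathbf x$ to $\mathbf x_L^1$ through

$$\mathbf x_\ell^f=\sigma\Big(\sum_{g=1}^{F_{\ell-1}}\mathbf H_\ell^{fg}\mathbf x_{\ell-1}^g\Big),$$

where the $\mathbf H_\ell^{fg}$ are graph filters.

**Moment inequalities.** Let $Z$ be a linear combination of independent centered uniform variables. By binary expansion, $Z$ is a Rademacher series. Bonami's inequality [11] thus gives $\|Z\|_q\le\sqrt{(q-1)/(p-1)}\,\|Z\|_p$ for $q\ge p\ge2$. In particular,

$$\|Z\|_{2p}\le\sqrt3\,\|Z\|_p,\qquad \|Z\|_p\le\sqrt p\,\|Z\|_2\qquad(p\ge2).\tag{1}$$

Symmetry, Hölder's inequality and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$ give

$$\mathbb EZ^+\ge\|Z\|_2/(2\sqrt3).\tag{2}$$

## III. Graph convolutional neural networks with quantization

The quantized network of [1] starts from $\boldsymbol\varkappa_0^1=\mathbf x$ and computes

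$$\boldsymbol\varkappa_\ell^f=\sigma\Big(\sum_{g=1}^{F_{\ell-1}}\Big[\mathbf H_\ell^{fg}\boldsymbol\varkappa_{\ell-1}^g+\sum_{\kappa=0}^{K-1}\mathbf G_{\kappa\ell}^{fg}\boldsymbol\epsilon_{\ell-1}^{g(\kappa)}\Big]\Big).\tag{3}$$

Here $\boldsymbol\epsilon_{\ell-1}^{g(\kappa)}$ is the error made on feature $g$ in exchange $\kappa$. Omitting the indices $f,g,\ell$, the matrix $\mathbf G_\kappa$ for the three forms is

$$\sum_{k>\kappa}h_k\mathbf S^{k-\kappa},\qquad\sum_{k>\kappa}\operatorname{diag}(\mathbf h_k)\mathbf S^{k-\kappa},\qquad\sum_{k>\kappa}\boldsymbol\Psi_k\cdots\boldsymbol\Psi_{\kappa+1}.$$

Let $\mathbf e_\ell^f=\boldsymbol\varkappa_\ell^f-\mathbf x_\ell^f$, and let $\mathbf e_\ell$ stack these vectors over $f$.

Fix $\mathbf S$ with $\|\mathbf S\|\le\gamma$, the form and order of the filters, the widths, the stepsizes, and $\beta,C_\sigma>0$. A network is *admissible* if it meets the hypotheses of [1, Theorem 1]: $\sigma$ is $C_\sigma$-Lipschitz, and all $|h_k|$, $\|\operatorname{diag}(\mathbf h_k)\|$ or $\|\boldsymbol\Psi_k\|$ are at most $\beta$. We study

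$$\mathcal E=\sup\|\mathbb E\,\mathbf e_L\|,$$

where the supremum is over admissible networks and inputs. We write $\mathcal E^\uparrow$ for the supremum restricted to nondecreasing $\sigma$, such as ReLU, tanh and the sigmoid.

For node filters, put $\mu=\beta\sum_{k=0}^K\gamma^k$ and $c_\kappa=\beta\sum_{k=1}^{K-\kappa}\gamma^k$. For edge-variant filters, put $\mu=\sum_{k=1}^K\beta^k$ and $c_\kappa=\sum_{k=1}^{K-\kappa}\beta^k$. Let

$$\Lambda_\ell=C_\sigma\prod_{j=\ell}^{L-1}(C_\sigma F_j\mu),\qquad \nu^2=\frac1{12}\sum_{\kappa=0}^{K-1}c_\kappa^2\Delta_\kappa^2.$$

In this notation, the bound of [1] is

$$\mathcal E\le\sqrt{\frac N{12}}\Big(\sum_\kappa c_\kappa\Delta_\kappa\Big)\sum_{\ell=1}^L\Lambda_\ell F_{\ell-1}.\tag{4}$$

We have restored a factor $C_\sigma$ omitted from the first-layer term in [1]. This changes nothing when $C_\sigma=1$.

For node filters and $\mathbf S\ge0$, define the *reference network* by $\sigma(t)=C_\sigma t^+$, input $\mathbf x=\mathbf 0$, and all filter coefficients equal to $\beta$. Its matrices are

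$$\hat{\mathbf H}=\beta\sum_{k=0}^K\mathbf S^k,\qquad\hat{\mathbf G}_\kappa=\beta\sum_{k=1}^{K-\kappa}\mathbf S^k.$$

Its unquantized features vanish. Its quantized features at layer $\ell$ all equal $\boldsymbol\rho_\ell$, where $\boldsymbol\rho_0=\mathbf 0$ and

$$\boldsymbol\rho_\ell=C_\sigma\big(F_{\ell-1}\hat{\mathbf H}\boldsymbol\rho_{\ell-1}+\mathbf n_\ell\big)^+,\qquad\mathbf n_\ell=\sum_{g=1}^{F_{\ell-1}}\sum_\kappa\hat{\mathbf G}_\kappa\boldsymbol\epsilon_{\ell-1}^{g(\kappa)}.\tag{5}$$

## IV. Quantization effects on graph convolutional neural networks

The main theorem says that the reference network is the worst one.

**Theorem 1.** Let $\mathbf S\ge0$, and consider any admissible GNN with node filters and any input.

(a) If $\sigma$ is nondecreasing, then $|\mathbb E\,\mathbf e_L|\le\mathbb E\boldsymbol\rho_L$. The reference network attains equality at every node.

(b) For any $\sigma$, any node $i$ and any $p\ge1$, we have $\|\mathbf e_L(i)\|_p\le2\|\boldsymbol\rho_L(i)\|_p$.

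(c) At every node, $\|\boldsymbol\rho_L(i)\|_2\le4\,\mathbb E\boldsymbol\rho_L(i)$.

Consequently,

$$\mathcal E^\uparrow=\|\mathbb E\boldsymbol\rho_L\|,\qquad \mathcal E^\uparrow\le\mathcal E\le2\,\mathcal E^\uparrow,\qquad \big(\mathbb E\|\mathbf e_L\|^2\big)^{1/2}\le8\,\mathcal E^\uparrow.\tag{6}$$

The constant 2 in (6) cannot be lowered.

*Proof:* See Appendix I.

The theorem replaces a supremum over signed filters, inputs and activations by the mean of the single recursion (5). By (c), averaging $n$ independent runs of (5) estimates $\mathbb E\boldsymbol\rho_L$ with relative root mean squared error at most $4/\sqrt n$, whatever the graph and depth. If $\mathbf S$ has negative entries, the same proof gives the upper bounds with $|\mathbf S|$ in place of $\mathbf S$ in (5).

The next bound is in closed form and needs no sign condition.

**Theorem 2.** Let $N_*=\|\mathbf S\|_F^2/\gamma^2\le N$ for node filters, and $N_*=N$ for edge-variant filters. Every admissible GNN satisfies

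$$\|\mathbb E\,\mathbf e_L\|\le\big(\mathbb E\|\mathbf e_L\|^2\big)^{1/2}\le\nu\Big(N_*\sum_{\ell=1}^L\Lambda_\ell^2F_{\ell-1}\Big)^{1/2}.\tag{7}$$

Conversely, $\mathcal E$ is at least $1/(2\sqrt3)$ times the right side for edge-variant filters on every graph, and for node filters when $\mathbf S=\gamma\mathbf I$.

*Proof:* See Appendix II.

The bound (7) never exceeds (4), because the sums over exchanges, features and layers all become root sums of squares. In the parameters used by [1], it is optimal up to an absolute constant.

On a given graph the error can be much smaller. Assume from now on that the filters are node filters, that $\mathbf S\ge0$ is symmetric and irreducible, that $\gamma=\|\mathbf S\|$, and that $F_1=\dots=F_{L-1}=F$ with $L\ge2$. Let $\mathbf u>0$ satisfy $\mathbf S\mathbf u=\gamma\mathbf u$, and put

$$\theta=C_\sigma F\mu,\qquad\mathbf U=\operatorname{diag}(\mathbf u),\qquad\mathbf P=\mu^{-1}\mathbf U^{-1}\hat{\mathbf H}\mathbf U.$$

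We call $\theta$ the *gain* per layer. The matrix $\mathbf P$ is stochastic, and $\mathbf w_\ell=\theta^{L-\ell}\mathbf U^{-1}\boldsymbol\rho_\ell/C_\sigma$ satisfies

$$\mathbf w_\ell=(\mathbf P\mathbf w_{\ell-1}+\boldsymbol\zeta_\ell)^+,\qquad\boldsymbol\zeta_\ell=\theta^{L-\ell}\mathbf U^{-1}\mathbf n_\ell.\tag{8}$$

Let $\mathbf y_\ell=\sum_{k\le\ell}\mathbf P^{\ell-k}\boldsymbol\zeta_k$ be the corresponding linear process, and let $\mathbf b_\ell=\mathbf w_\ell-\mathbf y_\ell$. Then

$$\mathbf b_0=\mathbf 0,\qquad\mathbf b_\ell=\max(\mathbf P\mathbf b_{\ell-1},-\mathbf y_\ell),\qquad\mathbb E\mathbf w_\ell=\mathbb E\mathbf b_\ell.\tag{9}$$

Let $\boldsymbol\eta_0,\boldsymbol\eta_1,\dots$ be independent copies of $\mathbf U^{-1}\mathbf n_2$. For a finite set $J$ of nonnegative integers, define

$$Z_J(i)=\sum_{s\in J}(\mathbf P^s\boldsymbol\eta_s)(i),\qquad \overline z_p(J)=\max_i\|Z_J(i)\|_p,\qquad \underline z_p(J)=\min_i\|Z_J(i)\|_p.$$

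Let $T$ be the largest power of two not exceeding $\min\{L-1,\,1+1/|\ln\theta|\}$, with $1/0=\infty$. Put $r_j=\lfloor2^{1-2^j}T\rfloor$ and $J_j=\{s:r_{j+1}\le s<r_j\}$. With $\Theta=\max(1,\theta^{L-2})$, set

$$\overline B=\frac{\theta^{L-1}}{\sqrt F}\,\overline z_2(\{0\})+\Theta\sum_{j\ge0}\overline z_{2^{j+1}}(J_j).$$

Define $\underline B$ in the same way from $\underline z$. These quantities involve only moments of linear forms in the noise.

**Theorem 3.** Under these assumptions, every node $i$ satisfies

$$\tfrac1{5000}\,C_\sigma\mathbf u(i)\,\underline B\le\mathbb E\boldsymbol\rho_L(i)\le33\,C_\sigma\mathbf u(i)\,\overline B.$$

If $\mathbf S$ is invariant under a transitive group of node permutations, then $\underline B=\overline B$. In that case $\mathcal E$ and $\mathcal E^\uparrow$ equal $C_\sigma\|\mathbf u\|\overline B$ up to absolute constants.

*Proof:* See Appendix III.

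For deep networks of unit gain, the leading constant can also be found.

**Corollary 1.** In the setting of Theorem 3, let $\theta=1$ and let $L\to\infty$ with everything else fixed. Then

$$\mathcal E^\uparrow=(1+o(1))\,C_\sigma\nu\sqrt{2FL/\pi}.$$

Among stepsizes with a given product, the leading constant is minimized by $\Delta_\kappa\propto1/c_\kappa$, which increases with $\kappa$.

*Proof:* Normalize $\|\mathbf u\|=1$. The matrix $\mathbf P$ is irreducible with positive diagonal, so its rows of powers converge geometrically to the stationary law $(\mathbf u(i)^2)_i$. Put $A_\ell=\sum_{k\le\ell}\mathbf u^\top\mathbf n_k$. Since the noise is bounded, $|\mathbf y_\ell(i)-A_\ell|\le\delta$ for a deterministic $\delta$ independent of $\ell$ and $i$. Induction in (9) gives

$$\Big|\mathbf b_L(i)-\max_{0\le\ell\le L}(-A_\ell)\Big|\le\delta.$$

After the first step, $A_\ell$ has centered i.i.d. increments of variance $F\nu^2$, because $\mathbf u^\top\hat{\mathbf G}_\kappa=c_\kappa\mathbf u^\top$. By Donsker's theorem, with uniform integrability from Doob's $L^2$ inequality, the expected maximum is asymptotic to $\nu\sqrt{2FL/\pi}$. Now use $\mathbb E\boldsymbol\rho_L=C_\sigma\mathbf U\,\mathbb E\mathbf b_L$ and (6). The last claim is the arithmetic–geometric mean inequality applied to $\nu^2$. □

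In this regime (4) has order $\sqrt N\,L$, while the true leading term has order $\sqrt L$ and does not depend on $N$. For fixed quantizer ranges, and ignoring integer rounding, fixing the product of the stepsizes fixes the total number of bits. At equal cost, the early exchanges should therefore be quantized most finely, in line with the observations of [3] on linear filters. The decreasing schedule of [1, Corollary 1] obtains its gain by spending more bits.

## V. Examples

The following rates follow from the results above. No simulation is involved.

**Corollary 2.** Let $\mathbf S=\mathbf A/d$, where $\mathbf A$ is the adjacency matrix of a connected $d$-regular simple graph. In the setting of Theorem 3, let $\theta=1$ and $L\ge16$.

(a) We have $\mathcal E/\sqrt N\lesssim\sqrt{L/N}+L^{1/4}$.

(b) If the second largest eigenvalue of $\mathbf S$ is at most $1-\lambda$, where $\lambda>0$, then $\mathcal E/\sqrt N\asymp\sqrt{L/N}+\log\log L$.

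The implied constants depend only on $K$, $F$, $C_\sigma$ and the stepsizes, and in (b) also on $d$ and $\lambda$.

*Proof:* See Appendix III.

TABLE I: Worst-case expected error divided by $\sqrt N$, at constant width and unit gain.

| Setting | Order of (4) | This paper |
|---|---|---|
| Edge-variant filters, any graph | $L$ | $\asymp\sqrt L$ |
| Node filters, connected regular graph | $L$ | $\lesssim\sqrt{L/N}+L^{1/4}$ |
| Node filters, bounded-degree regular expander | $L$ | $\asymp\sqrt{L/N}+\log\log L$ |
| Node filters, fixed connected graph, nondecreasing $\sigma$, $L\to\infty$ | $L$ | $\sim C_\sigma\nu\sqrt{2FL/(\pi N)}$ |

Table I separates the filter forms. An edge-variant filter can keep all of its noise at the node where it arose. A node filter of maximal gain must average over neighbors, which suppresses the noise on a well-connected graph.

## VI. Conclusion

For nonnegative shift operators and node filters, one ReLU network gives the exact worst-case expected quantization error among nondecreasing activations, and is within an optimal factor 2 of the worst case among all Lipschitz activations. We evaluated its error up to absolute constants on vertex-transitive graphs, and asymptotically at unit gain on every connected graph. For signed shift operators and edge-variant filters, we obtained the optimal order in the parameters of [1], but not the exact value.

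## VII. Appendix I

Let $\mathcal C$ be the class of continuous nondecreasing functions $\varphi:\mathbb R^n\to\mathbb R$, for any $n$, such that

$$\varphi(\mathbf x+\mathbf h)-\varphi(\mathbf x)\le\varphi(\mathbf x'+\mathbf h)-\varphi(\mathbf x')\qquad(\mathbf x\le\mathbf x',\ \mathbf h\ge\mathbf 0).\tag{10}$$

These are the increasing directionally convex functions [7]. A smooth function belongs to $\mathcal C$ exactly when all its first and second partial derivatives are nonnegative. Mollification preserves $\mathcal C$, so every member is a locally uniform limit of smooth members.

By the chain rule and this approximation, $\varphi(\psi_1,\dots,\psi_n)\in\mathcal C$ whenever $\varphi,\psi_1,\dots,\psi_n\in\mathcal C$. The class is also closed under averaging. It contains the affine functions with nonnegative slopes and the nondecreasing convex functions of one variable.

In the next two lemmas, $\boldsymbol\epsilon$ has independent, symmetric, bounded entries, $\varphi\in\mathcal C$, and $\mathbf B,\hat{\mathbf B}$ are deterministic matrices with $|\mathbf B|\le\hat{\mathbf B}$.

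**Lemma 1.** $\mathbb E\varphi(\mathbf B\boldsymbol\epsilon)\le\mathbb E\varphi(\hat{\mathbf B}\boldsymbol\epsilon)$.

*Proof:* Let $|\mathbf a|\le\mathbf b$. Apply (10) at the points $\mathbf x-\mathbf b\le\mathbf x+\mathbf a$, with $\mathbf h=\mathbf b-\mathbf a$. This gives

$$\varphi(\mathbf x+\mathbf a)+\varphi(\mathbf x-\mathbf a)\le\varphi(\mathbf x+\mathbf b)+\varphi(\mathbf x-\mathbf b).$$

Condition on everything except the sign of $\boldsymbol\epsilon(k)$. The inequality shows that replacing column $k$ of $\mathbf B$ by that of $\hat{\mathbf B}$ cannot decrease the expectation. Replace the columns one at a time. □

The second lemma trades an absolute value for a ReLU with twice the noise. It leaves the incoming error unscaled, so the factor 2 will not compound over layers.

**Lemma 2.** For every deterministic vector $\mathbf d$,

$$\mathbb E\varphi(|\mathbf d+\mathbf B\boldsymbol\epsilon|)\le\mathbb E\varphi\big((|\mathbf d|+2\hat{\mathbf B}\boldsymbol\epsilon)^+\big).$$

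*Proof:* Changing the signs of rows, we may assume $\mathbf d\ge\mathbf 0$. By approximation, we may assume that $\varphi$ is smooth. The function

$$(\mathbf y,\mathbf y')\mapsto\varphi\big((\mathbf d+\mathbf y)^++(\mathbf y'-\mathbf d)^+\big)$$

belongs to $\mathcal C$. At $(\mathbf B\boldsymbol\epsilon,-\mathbf B\boldsymbol\epsilon)$ it equals $\varphi(|\mathbf d+\mathbf B\boldsymbol\epsilon|)$. With $\boldsymbol\xi=\hat{\mathbf B}\boldsymbol\epsilon$, Lemma 1 gives

$$\mathbb E\varphi(|\mathbf d+\mathbf B\boldsymbol\epsilon|)\le\mathbb E\varphi(\mathbf p),\qquad\mathbf p=(\mathbf d+\boldsymbol\xi)^++(\boldsymbol\xi-\mathbf d)^+.$$

It remains to compare $\mathbf p$ with $\mathbf q=(\mathbf d+2\boldsymbol\xi)^+$.

Let $\boldsymbol\chi=\max(-\mathbf d,\min(\boldsymbol\xi,\mathbf d))$. We claim that $\mathbf q-\mathbf p\ge\boldsymbol\chi$. In a coordinate with $\xi\ge0$, we have $q-p=\min(\xi,d)$. In a coordinate with $\xi=-t<0$, we have

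$$q-p=(d-2t)^+-(d-t)^+\ge-\min(t,d).$$

This proves the claim. Moreover, $\mathbb E\boldsymbol\chi=\mathbf 0$ by symmetry.

For $\tau\in[0,1]$, put $\mathbf p_\tau=(1-\tau)\mathbf p+\tau\mathbf q$. Since $\hat{\mathbf B}\ge0$, both $\mathbf p_\tau$ and $\boldsymbol\chi$ are nondecreasing functions of $\boldsymbol\epsilon$. Hence $\partial_i\varphi(\mathbf p_\tau)$ is a nonnegative, nondecreasing function of $\boldsymbol\epsilon$. Harris's inequality [12] states that bounded nondecreasing functions of independent variables have nonnegative covariance. Therefore

$$\frac{d}{d\tau}\mathbb E\varphi(\mathbf p_\tau)\ge\sum_i\mathbb E\big[\partial_i\varphi(\mathbf p_\tau)\boldsymbol\chi(i)\big]\ge\sum_i\mathbb E[\partial_i\varphi(\mathbf p_\tau)]\,\mathbb E\boldsymbol\chi(i)=0.$$

Thus $\mathbb E\varphi(\mathbf p)\le\mathbb E\varphi(\mathbf q)$. □

*Proof of Theorem 1:* Stack the features, and let $\boldsymbol\varepsilon_\ell$ collect the quantization errors entering layer $\ell$. By (3), the quantized and unquantized preactivations differ by

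$$\mathbf d_\ell=\mathbf H_\ell\mathbf e_{\ell-1}+\mathbf G_\ell\boldsymbol\varepsilon_\ell$$

for deterministic block matrices $\mathbf H_\ell,\mathbf G_\ell$. Let $\bar{\mathbf H}_\ell,\bar{\mathbf G}_\ell$ be these matrices for the reference network. Admissibility and $\mathbf S\ge0$ give $|\mathbf H_\ell|\le\bar{\mathbf H}_\ell$ and $|\mathbf G_\ell|\le\bar{\mathbf G}_\ell$. The stack $\bar{\boldsymbol\rho}_\ell$ of $F_\ell$ copies of $\boldsymbol\rho_\ell$ satisfies

$$\bar{\boldsymbol\rho}_\ell=C_\sigma(\bar{\mathbf H}_\ell\bar{\boldsymbol\rho}_{\ell-1}+\bar{\mathbf G}_\ell\boldsymbol\varepsilon_\ell)^+.$$

*(a)* If $\sigma$ is nondecreasing, then $\mathbf e_\ell^\pm\le C_\sigma\mathbf d_\ell^\pm$. For free vectors $\mathbf s_\ell,\mathbf s'_\ell$, set $\mathbf a_0=\mathbf a'_0=\mathbf 0$ and

$$\begin{aligned}\mathbf a_\ell&=C_\sigma(\mathbf H_\ell^+\mathbf a_{\ell-1}+\mathbf H_\ell^-\mathbf a'_{\ell-1}+\mathbf s_\ell)^+,\\ \mathbf a'_\ell&=C_\sigma(\mathbf H_\ell^+\mathbf a'_{\ell-1}+\mathbf H_\ell^-\mathbf a_{\ell-1}+\mathbf s'_\ell)^+.\end{aligned}$$

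All the weights are nonnegative. Each entry of $\mathbf a_L$ and $\mathbf a'_L$ therefore belongs to $\mathcal C$ as a function of $(\mathbf s_\ell,\mathbf s'_\ell)_{\ell\le L}$. Consider two choices of these vectors.

First, take $\mathbf s_\ell=-\mathbf s'_\ell=\mathbf G_\ell\boldsymbol\varepsilon_\ell$. Since $\pm\mathbf H\mathbf e\le\mathbf H^+\mathbf e^\pm+\mathbf H^-\mathbf e^\mp$, induction gives $\mathbf e_\ell^+\le\mathbf a_\ell$ and $\mathbf e_\ell^-\le\mathbf a'_\ell$.

Second, take $\mathbf s_\ell=\mathbf s'_\ell=\bar{\mathbf G}_\ell\boldsymbol\varepsilon_\ell$. Since $\mathbf H_\ell^++\mathbf H_\ell^-\le\bar{\mathbf H}_\ell$, induction gives $\mathbf 0\le\mathbf a_\ell=\mathbf a'_\ell\le\bar{\boldsymbol\rho}_\ell$.

By Lemma 1, the expectations of $\mathbf a_L$ and $\mathbf a'_L$ under the first choice are at most those under the second. Hence

$$|\mathbb E\,\mathbf e_L|\le\max(\mathbb E\,\mathbf e_L^+,\mathbb E\,\mathbf e_L^-)\le\mathbb E\boldsymbol\rho_L.$$

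The reference network is admissible and has $\mathbf e_L=\boldsymbol\rho_L$, so it attains equality.

*(b)* We prove by induction that $\mathbb E\varphi(|\mathbf e_\ell|)\le\mathbb E\varphi(2\bar{\boldsymbol\rho}_\ell)$ for all $\varphi\in\mathcal C$. The case $\ell=0$ is trivial. Given $\varphi$, the function

$$\psi(\mathbf a)=\mathbb E\varphi\big(C_\sigma(\bar{\mathbf H}_\ell\mathbf a+2\bar{\mathbf G}_\ell\boldsymbol\varepsilon_\ell)^+\big)$$

belongs to $\mathcal C$. We have $|\mathbf e_\ell|\le C_\sigma|\mathbf d_\ell|$ and $|\mathbf H_\ell\mathbf e_{\ell-1}|\le\bar{\mathbf H}_\ell|\mathbf e_{\ell-1}|$. Also, $\boldsymbol\varepsilon_\ell$ is independent of $\mathbf e_{\ell-1}$ and $\bar{\boldsymbol\rho}_{\ell-1}$. Apply Lemma 2 conditionally on $\mathbf e_{\ell-1}$, and then the induction hypothesis:

$$\mathbb E\varphi(|\mathbf e_\ell|)\le\mathbb E\psi(|\mathbf e_{\ell-1}|)\le\mathbb E\psi(2\bar{\boldsymbol\rho}_{\ell-1})=\mathbb E\varphi(2\bar{\boldsymbol\rho}_\ell).$$

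The choice $\varphi(\mathbf a)=(\mathbf a(i)^+)^p$ gives (b).

*(c)* By induction in (5), $R=\boldsymbol\rho_L(i)$ is the maximum of finitely many linear forms in the errors, one of which is zero. Let $s^2$ be the largest variance of these forms. By (2), $s^2\le12(\mathbb ER)^2$.

The uniform law on an interval of length $\Delta$ has variance $\Delta^2/12$ and Poincaré constant $\Delta^2/\pi^2$. Almost everywhere, the gradient of $R$ is that of one of the forms. The tensorized Poincaré inequality thus gives

$$\operatorname{Var}R\le12s^2/\pi^2\le15(\mathbb ER)^2,$$

which proves (c).

Parts (a)–(c) imply (6). Finally, take $L=1$ and replace the activation of the reference network by $C_\sigma|t|$. Then $\mathbb E\,\mathbf e_1=C_\sigma\mathbb E|\mathbf n_1|=2\,\mathbb E\boldsymbol\rho_1$, so the constant 2 is attained. □

## VIII. Appendix II

*Proof of Theorem 2:* We have $\|\mathbf H_\ell^{fg}\|\le\mu$. We also have $\|\mathbf G_{\kappa\ell}^{fg}\|_F\le c_\kappa\sqrt{N_*}$, where for node filters we use $\|\mathbf S^k\|_F\le\gamma^{k-1}\|\mathbf S\|_F$.

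The errors entering layer $\ell$ are centered, mutually independent, and independent of $\mathbf e_{\ell-1}$. All cross terms involving them therefore vanish in the second moment. With $M_\ell=\max_f\mathbb E\|\mathbf e_\ell^f\|^2$, we obtain

$$\begin{aligned}M_\ell&\le C_\sigma^2\max_f\Big(\mathbb E\Big\|\sum_g\mathbf H_\ell^{fg}\mathbf e_{\ell-1}^g\Big\|^2+\sum_{g,\kappa}\frac{\Delta_\kappa^2}{12}\|\mathbf G_{\kappa\ell}^{fg}\|_F^2\Big)\\&\le(C_\sigma F_{\ell-1}\mu)^2M_{\ell-1}+C_\sigma^2F_{\ell-1}N_*\nu^2.\end{aligned}$$

Iterating from $M_0=0$ and applying Jensen's inequality gives (7).

For the converse, take $\sigma(t)=C_\sigma t^+$ and $\mathbf x=\mathbf 0$. Use $\boldsymbol\Psi_k=\beta\mathbf I$ for edge-variant filters, and coefficients $\beta$ for node filters with $\mathbf S=\gamma\mathbf I$. In both cases $\mathbf H_\ell^{fg}=\mu\mathbf I$, $\mathbf G_{\kappa\ell}^{fg}=c_\kappa\mathbf I$ and $N_*=N$. Dropping all positive parts except the last gives

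$$\mathbf e_L\ge\Big(\sum_\ell\Lambda_\ell\sum_{g,\kappa}c_\kappa\boldsymbol\epsilon_{\ell-1}^{g(\kappa)}\Big)^+.$$

Each entry of the sum has variance $\nu^2\sum_\ell\Lambda_\ell^2F_{\ell-1}$. Now apply (2). □

## IX. Appendix III

Define $\mathbf v_0=\mathbf 0$ and $\mathbf v_t=(\mathbf P\mathbf v_{t-1}+\boldsymbol\eta_t)^+$. Let $\overline m_t$ and $m_t$ be the largest and smallest entries of $\mathbb E\mathbf v_t$. Both are nondecreasing in $t$, because the recursion is monotone in its initial state and $\mathbf v_1\ge\mathbf v_0$. Dropping all positive parts except the last and using (2) gives

$$m_t\ge\underline z_2(\{0,\dots,t-1\})/(2\sqrt3).\tag{11}$$

**Lemma 3.** For integers $0\le r<r'$ and $q\ge2$,

$$m_{qr'}-m_r\ge\tfrac1{750}\,\underline z_{4\log_2q}(\{r,\dots,r'-1\}).$$

*Proof:* Let $J=\{r,\dots,r'-1\}$ and $n=t+r'$. The vector $\mathbf v_n$ dominates $\mathbf P^{r'}\mathbf v_t+\sum_{s<r'}\mathbf P^s\boldsymbol\eta_{n-s}$. It also dominates the process restarted from zero at time $n-r$, which has the law of $\mathbf v_r$.

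Condition on $(\boldsymbol\eta_{n-s})_{s\in J}$. These vectors are independent of $\mathbf v_t$ and of the last $r$ noise vectors, so

$$\mathbb E\mathbf v_n(i)\ge\mathbb E\max\{m_t+Z_J(i),\,m_r\}.$$

Put $D_k=m_{kr'}-m_r$ and $D=D_q$. Then $0\le D_k\le D$ for $1\le k\le q$. By symmetry of $Z_J(i)$, for $1\le k<q$,

$$D_{k+1}\ge\min_i\mathbb E(D_k+Z_J(i))^+=D_k+\min_i\mathbb E(Z_J(i)-D_k)^+.$$

Summing over $k$ shows that $D\ge(q-1)\,\mathbb E(Z-D)^+$, where $Z=Z_J(i)$ for some node $i$.

Let $p=\max(2,\log_4q)$. The Paley–Zygmund inequality for $|Z|^p$, together with (1), gives

$$\Pr\big(Z\ge\tfrac12\|Z\|_p\big)\ge\tfrac12(1-2^{-p})^2\,3^{-p}\ge\tfrac14\,3^{-p}.$$

Hence either $D\ge\|Z\|_p/4$, or

$$D\ge(q-1)3^{-p}\|Z\|_p/16\ge\|Z\|_p/144.$$

Finally, $4\log_2q\le8p$, and (1) gives $\|Z\|_{8p}\le3^{3/2}\|Z\|_p$. Since $144\cdot3^{3/2}<750$, the lemma follows. □

*Proof of Theorem 3:* Let $n$ be the last index with $r_n\ge1$. Write $\overline a_j=\overline z_{2^{j+1}}(J_j)$ and $\underline a_j=\underline z_{2^{j+1}}(J_j)$. These vanish for $j>n$.

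*Step 1: reduction to $T$ layers of unit gain.* We show that

$$\max\Big\{\frac{\theta^{L-1}\underline z_2(\{0\})}{2\sqrt{3F}},\ \frac{\Theta m_T}{3}\Big\}\le\mathbb E\mathbf w_L(i)\le\frac{\theta^{L-1}\overline z_2(\{0\})}{\sqrt F}+3\Theta\,\overline m_T.\tag{12}$$

As a function of $(\boldsymbol\zeta_\ell)_\ell$, the entry $\mathbf w_L(i)$ in (8) is convex and positively homogeneous, hence subadditive. It also belongs to $\mathcal C$. By Lemma 1, its expectation is nondecreasing in each of the weights $\theta^{L-\ell}$, regarded as free nonnegative parameters. If the noise is set to zero after layer $k$, then $\mathbf w_L=\mathbf P^{L-k}\mathbf w_k$, whose entries are averages of those of $\mathbf w_k$.

Treat layer 1 as one block. Split layers $2,\dots,L$ into consecutive blocks of length $T$, the last possibly shorter, starting from the end where the weight is $\Theta$. The largest weights of these blocks are $\Theta\exp(-kT|\ln\theta|)$ for $k=0,1,\dots$. Either there are at most two such blocks, or $T|\ln\theta|>1/2$. In both cases these weights sum to at most $3\Theta$, and subadditivity gives the upper bound.

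For the lower bound, keep only layer 1 and use (2), or keep only the first block of length $T$. All weights in that block are at least $\Theta/3$, because $(T-1)|\ln\theta|\le1$.

*Step 2: lower bound on $m_T$.* For $1\le j\le n$, apply Lemma 3 with $r=r_{j+1}$, $r'=r_j$ and $q=r_{j-1}/r_j=2^{2^{j-1}}$. This gives

$$\underline a_j\le750\,(m_{r_{j-1}}-m_{r_{j+1}}).$$

The differences sum to at most $2m_T$. Also, $\underline a_0\le2\sqrt3\,m_T$ by (11). Hence

$$\sum_j\underline a_j\le1504\,m_T.\tag{13}$$

*Step 3: upper bound on $\overline m_T$.* Relabel the $T$ steps as $0,\dots,T-1$, and let $\mathbf y_t=\sum_{k=0}^t\mathbf P^{t-k}\boldsymbol\eta_k$. Let $I_{T-1}=i,I_{T-2},\dots,I_0$ be a Markov chain with transition matrix $\mathbf P$, independent of the noise. Apply (9) to this process. For fixed noise, induction bounds $\mathbf b_t(x)$ by the mean of $\max_{k\le t}|\mathbf y_k(I_k)|$ for the chain started from $I_t=x$. Therefore

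$$\mathbb E\mathbf v_T(i)\le\mathbb E\max_{0\le t<T}|\mathbf y_t(I_t)|.$$

For each $t$, put $t_j=r_j\lfloor t/r_j\rfloor$ for $j\le n$, and $t_{n+1}=t$. The sets

$$Q_j(t)=\{k\ge0:\ t_j-r_j<k\le t_{j+1}-r_{j+1}\},\qquad0\le j\le n,$$

partition $\{0,\dots,t\}$. Thus $\mathbf y_t(I_t)=\sum_jY_{j,t}$, where

$$Y_{j,t}=\sum_{k\in Q_j(t)}(\mathbf P^{t-k}\boldsymbol\eta_k)(I_t).$$

Fix $j$ and let $p=2^{j+1}$. Group the times $t$ into cells according to the value $\tau$ of $t_{j+1}$. There are $T/\max(r_{j+1},1)\le2^p$ cells. The nonzero $r_j$ are powers of two, so the grids are nested and $Q_j(t)$ is constant on each cell. For $k$ in this set,

$$r_{j+1}\le\tau-k<\min(2r_j,T).$$

Hence $\tau-k\in J_j\cup J_{j-1}$, where $J_{-1}=\emptyset$ and $\overline a_{-1}=0$.

For fixed noise, $Y_{j,t}$ is a martingale as $t$ decreases to $\tau$ within a cell. The node $I_\tau$ is independent of the noise, and adding independent centered terms cannot decrease an $L^p$ norm. Doob's inequality and (1) therefore give

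$$\Big\|\max_{t\in\text{cell}}|Y_{j,t}|\Big\|_p\le2\|Y_{j,\tau}\|_p\le2\,\overline z_p(J_j\cup J_{j-1})\le2(\overline a_j+\sqrt3\,\overline a_{j-1}).$$

Taking the maximum over at most $2^p$ cells costs a further factor 2 in $L^p$. Summing over $j$ yields

$$\overline m_T\le4(1+\sqrt3)\sum_j\overline a_j\le11\sum_j\overline a_j.\tag{14}$$

Since $\boldsymbol\rho_L=C_\sigma\mathbf U\mathbf w_L$ and $2\sqrt3+3\cdot1504<5000$, inequalities (12)–(14) prove both bounds. Under a transitive symmetry group, $\mathbf u$ is constant and the law of $Z_J(i)$ does not depend on $i$. The last assertion then follows from (6). □

*Proof of Corollary 2:* Take $\mathbf u=\mathbf 1$. Then $\mathbf P=(K+1)^{-1}\sum_{k=0}^K\mathbf S^k$ and $T\asymp L$. By (6) and (12),

$$m_T\lesssim\mathcal E/\sqrt N\lesssim1+\overline m_T.$$

*Upper bounds.* An eigenvalue $x$ of $\mathbf S$ gives an eigenvalue of $\mathbf P$ of modulus at most $1-(1-x)/(K+1)$. By Lyons and Oveis Gharan [13, Theorem 1.3], on a connected regular graph the spectral measure of $(\mathbf I-\mathbf S)/2$ at any node gives mass less than $14\sqrt\delta$ to $(0,\delta]$. Integrating against this measure shows that each row of $\mathbf P^s$ has squared norm at most $1/N+\phi(s)$, with $\phi(s)\lesssim(s+1)^{-1/2}$. In case (b), we may take $\phi(s)=\exp(-2\lambda s/(K+1))$.

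Thus $(\mathbf P^s\boldsymbol\eta_s)(i)$ has variance $O(1/N+\phi(s))$. It is also bounded by a constant, because $\mathbf P$ is stochastic. By (1), for every integer $h\ge0$,

$$\overline a_j\lesssim|J_j\cap[0,h)|+2^{j/2}\Big(\frac{r_j}N+\sum_{s\in J_j,\ s\ge h}\phi(s)\Big)^{1/2}.$$

The definition of $r_j$ gives $\sum_j2^{j/2}r_j^a\lesssim T^a$ for $a\in\{1/4,1/2\}$, and $\sum_{j\le n}2^{j/2}\lesssim\sqrt{\log L}$. For (a), take $h=0$. For (b), take $h=\lceil C\log\log L\rceil$ with $C$ large enough. In both cases (14) gives the stated bound.

*Lower bound in (b).* We have $\hat{\mathbf G}_{K-1}=\beta\mathbf S$. Each row of $\mathbf P^s\mathbf S$ is a probability vector, so its squared norm is at least $1/N$. Hence (11) gives $m_T\gtrsim\sqrt{T/N}$. The rows of $\mathbf S$ have squared norm $1/d$, so also $m_T\ge m_1\gtrsim1$. It remains to prove $m_T\gtrsim\log\log T$ for large $T$.

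The variable $Z=Z_{\{0,\dots,h-1\}}(i)$ is a nonnegative combination of at most $n_h=hFK(d+1)^{Kh}$ quantization errors. With probability at least $4^{-n_h}$, each of these errors exceeds a quarter of its stepsize. On that event, $Z\ge h\beta\Delta_{K-1}/4$.

Choose $h=\lfloor c\log\log T\rfloor$ and $q=\lfloor T/h\rfloor$. For small enough $c>0$ and large $T$, we have $n_h\le4\log_2q$, and therefore $\|Z\|_{4\log_2q}\ge h\beta\Delta_{K-1}/16$ at every node. Lemma 3 with $r=0$ and $r'=h$ gives $m_T\ge m_{qh}\gtrsim\log\log T$. □
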